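# Norm-Based Direct Stability Certificates for Noisy Switched Systems Can Need the Square of the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of an unknown switched linear system can be certified directly, by evaluating candidate Lyapunov norms on the data, or indirectly, by fitting a model first. Vuille, Berger and Jungers observed that the second route can need fewer samples, and asked why. We determine the optimal sample size of both routes, up to constant factors, for noisy one-step data with uniform initial states and hidden modes. The number of modes, their minimal probability, the stability margin, the conditioning and the confidence are fixed. The dimension $n$ and the noise-to-signal ratio $\lambda$ per direction exceed a constant. The optimal size is of order $n\lambda^2+\lambda^{k}$, and an indirect method attains it. For direct methods, meaning those that see only norm values, it is of order $n\lambda^2+\lambda^{k_{\mathrm d}}$. The exponents solve a scalar moment problem and satisfy $k\le k_{\mathrm d}\le 2k$. For $m\ge3$ equiprobable modes, a small margin and any fixed noise level, the two sizes are $\Theta(n^m)$ and $\Theta(n^{2m})$. At a fixed noise level, one round of adaptive sampling reduces both to $O(n^3)$. These results concern sample size, not running time.

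## 1 Introduction

A stability certificate obtained from data is useful only if the data can be collected. For switched linear systems, finite-sample certificates were first obtained by the *direct* approach, which fits a Lyapunov norm to the observed transitions [2, 3, 4]. Vuille, Berger and Jungers [1] recently developed an *indirect* approach, which identifies a model, validates it on held-out data and analyzes it. They also extended the direct approach to unbounded noise.

In the experiments of [1], the indirect method needed fewer samples and coped better with outliers. The authors asked where these differences come from, whether direct methods can be made robust, and what adaptive sampling would change.

A comparison of two algorithms cannot tell whether a gap is inherent. Moreover, both bounds in [1] multiply an estimated contraction rate by a factor of order at least $\sqrt{n/\ln N}$, where $N$ is the number of samples. Unless that rate is close to zero, they need exponentially many samples in $n$. In this paper, we determine how far each approach can be improved.

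**Contributions.** First, we find the optimal sample size over all methods when the dimension and the noise-to-signal ratio are large and the other parameters are fixed (Theorem 1). At a fixed noise level it is polynomial in $n$, and an indirect method attains it without knowing the noise law. For $m$ equiprobable modes and a fixed contraction rate $r$, the degree grows like $\ln m/\operatorname{arccosh}(1/r)$. Hence no bound is polynomial in $n$ and $m$ jointly.

Second, we solve the same problem for methods that use the data only through norm values (Theorem 2). They need at most the square of the optimal sample size, up to a constant, and sometimes they need that much (Corollary 1). The cause is that a norm takes the same value at $y$ and $-y$. A small constant fraction of state-independent outliers changes the order of neither complexity.

Third, we show that at a fixed noise level a direct method needs only $O(n^3)$ samples if a bounded number of initial states may be chosen adaptively (Proposition 4).

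### Related work

The direct certificates in [1–5], including the sum-of-squares version [5], belong to the class covered by Theorem 2. Adaptive sampling is studied in [6]. These works analyze particular algorithms. We know of no earlier matching upper and lower bounds for the noisy problem of [1].

Our data form a mixture of regressions, and several of our tools come from the statistics of mixtures. It is well known that the first unmatched moment governs the sample size at high noise [7, 8]. The pairing of moment matching with Chebyshev polynomials is used in [9]. The closest statistical result is that of Doss, Wu, Yang and Zhou [10] on Gaussian location mixtures. Their rate also has two terms, and they reduce the dimension with second moments before estimating higher ones. We follow this plan. Their reduction projects onto the span of the centers, which has no analogue for modes of full rank, so we replace it by Lemma 2.

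For mixtures of regressions with scalar output, Fourier statistics appear in [11], and [12] multiplies a bounded function of the output by a Hermite polynomial of the input. Lemma 1 uses a statistic of this kind on the sphere.

### Notation

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_P=(x^\top Px)^{1/2}$. A *unit pair* is an element of $\mathbb S^{n-1}\times\mathbb S^{n-1}$. If $x$ is uniform on $\mathbb S^{n-1}$ and $\|v\|=1$, then

$$
\mathbb E(v^\top x)^{2l}=\frac{(2l-1)!!}{n(n+2)\cdots(n+2l-2)}\le\frac{(2l-1)!!}{n^l}.\tag{1}
$$

For $n\ge3$, the density of $v^\top x$ is at most $\sqrt{n/(2\pi)}$.

## 2 Problem Statement

A switched linear system is given by modes $\mathcal A=(A_1,\dots,A_m)$ in $\mathbb R^{n\times n}$, not necessarily distinct. It is stable under arbitrary switching exactly when its joint spectral radius $\rho(\mathcal A)$ is below one. For every $P\succ0$,

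$$
\rho(\mathcal A)\le\gamma(P,\mathcal A):=\max_{j,\,x\neq0}\frac{\|A_jx\|_P}{\|x\|_P}.
$$

Call $P$ *admissible* if $I\preceq P\preceq\delta I$. As in [1], $\rho_{\rm quad}(\mathcal A,\delta)$ is the minimum of $\gamma(P,\mathcal A)$ over admissible $P$.

We fix $m\ge2$, $\alpha\in(0,1/m]$, $r\in(0,1)$, $\delta\ge1$ and $\beta\in(0,1/4]$. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on these parameters.

### 2.1 Data and tests

We observe $N$ independent pairs $(x_i,y_i)$ distributed as

$$
y=A_jx+w .
$$

Here $x$ is uniform on $\mathbb S^{n-1}$, the mode $j$ has probability $p_j$, and $x,j,w$ are independent. Neither $j$ nor $w$ is observed, and their laws are unknown.

**Assumption 1.** $p_j\ge\alpha$ for all $j\in[m]$.

**Assumption 2.** For a known $W>0$, $\ \mathbb P(|u^\top w|>W)\le\alpha/8$ for all $u\in\mathbb S^{n-1}$.

Assumption 2 holds whenever the tail bound $\mathbb P(\|w\|>W)\le p(W)$ of [1] holds with $p(W)\le\alpha/8$. The noise need not be centered or have any moments. Since $x$ has variance $1/n$ in each direction, we define the noise-to-signal ratio

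$$
\lambda:=nW^2 .
$$

The lower bounds use two symmetric *reference laws*, both of which satisfy Assumption 2.

- *Gaussian:* $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=\alpha W^2/8$.
- *Bounded:* $w=\frac W2(z,z')$, where $z\in\mathbb R$ has density proportional to $(1-z^2)_+^{8m}$ and $z'$ is independent and uniform in the unit ball of $\mathbb R^{n-1}$. This law is absolutely continuous, and $\|w\|\le W$.

**Definition 1.** A *test* is a possibly randomized rule that accepts or abstains given the data. It is *correct* if, for every system and all laws satisfying Assumptions 1 and 2,

- it accepts with probability at most $\beta$ when $\rho(\mathcal A)\ge1$;
- it accepts with probability at least $1-\beta$ when $\rho_{\rm quad}(\mathcal A,\delta)\le r$.

Any upper bound $\overline\rho$ that is valid with confidence $1-\beta$ gives a test with the first property: accept if $\overline\rho<1$.

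**Definition 2.** A test is *direct* if its acceptance probability is unchanged when any $x_i$ or any $y_i$ is replaced by its opposite.

The values $\|y\|_P$, $P\succ0$, determine $y$ up to sign. Thus the direct tests are exactly those that use the data only through the numbers $\|x_i\|_P$ and $\|y_i\|_P$. The class contains scenario programs with any even Lyapunov template, with or without discarded constraints. It excludes procedures based on the signed products $x_i^\top Py_i$, even if they build no model.

Let $N_\star$ be the least $N$ for which a correct test exists, and $N_\star^{\rm dir}$ the least $N$ for which a correct direct test exists.

### 2.2 A scalar moment problem

Consider the probability laws $\sum_{j=1}^mp_j\delta_{a_j}$ on $\mathbb R$ with all $p_j\ge\alpha$. Let $\mathcal S$ consist of those with $\max_j|a_j|\le r$, and $\mathcal U$ of those with $\max_j|a_j|\ge1$. Write $\mathsf m_l(\mu)=\int a^l\,d\mu(a)$.

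**Definition 3.** A set $J$ of positive integers *separates* if no $\mu\in\mathcal S$ and $\nu\in\mathcal U$ satisfy $\mathsf m_l(\mu)=\mathsf m_l(\nu)$ for all $l\in J$. Let $k$ be the least integer such that $[k]$ separates. Let $k_{\rm d}$ be the least even integer such that $\{2,4,\dots,k_{\rm d}\}$ separates.

**Proposition 1.** *Let $\tau=\operatorname{arccosh}(1/r)$.*

1. *We have $2\le k\le k_{\rm d}\le2k\le4m-2$.*
2. *If $\alpha=1/m$ and $r\ge\cos\frac{\pi}{2m}$, then $k=m$ and $k_{\rm d}=2m$.*
3. *If $\alpha=1/m$, then $\frac{\ln m}{\tau}-C_r\le k\le k_{\rm d}\le\frac{\ln(4m)}{\tau}+2$, where $C_r$ depends only on $r$.*

The proof is in Appendix A.

### 2.3 From moments to contraction

The *moment table* of a system is the family

$$
M_l(u,v):=\sum_jp_j(u^\top A_jv)^l,\qquad l\in J .
$$

Put $g_P(u,v)=\|u\|_{P^{-1}}\|v\|_P$. We call a table $T$ *$(P,\epsilon)$-stable* if for every unit pair there is $\mu\in\mathcal S$ such that

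$$
|T_l(u,v)-g_P(u,v)^l\,\mathsf m_l(\mu)|\le\epsilon\qquad\text{for all }l\in J .
$$

Throughout, $B:=4\sqrt{\delta/\alpha}$.

**Proposition 2.** *Let $J\subseteq[4m]$ separate. There is a constant $\epsilon>0$ such that, under Assumption 1 and for every admissible $P$:*

1. *If $\gamma(P,\mathcal A)\le r$, then $\max_j\|A_j\|\le\sqrt\delta$ and $M$ is $(P,0)$-stable.*
2. *If $\max_j\|A_j\|\le B$ and $M$ is $(P,2\epsilon)$-stable, then $\rho(\mathcal A)<1$.*

*Proof.* By duality, $\gamma(P,\mathcal A)$ is the maximum of $|u^\top A_jv|/g_P(u,v)$ over modes and unit pairs. On unit pairs, $\delta^{-1/2}\le g_P\le\delta^{1/2}$. This gives item 1.

The moment vectors $(\mathsf m_l)_{l\in J}$ of $\mathcal S$ form a compact set. So do those of the laws in $\mathcal U$ supported in $[-B\sqrt\delta,B\sqrt\delta]$. The two sets are disjoint, so their distance $\eta$ in the maximum norm is positive. Take $\epsilon=\eta\delta^{-2m}/3$.

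Suppose that $\gamma(P,\mathcal A)\ge1$ in item 2. At a maximizing unit pair, the law of $u^\top A_jv/g_P(u,v)$ belongs to the second family. Its moments are within $2\epsilon\delta^{2m}<\eta$ of those of a law in $\mathcal S$, a contradiction. ∎

## 3 Indirect Approach

This section determines the optimal sample size over all tests.

**Theorem 1.** *If $n$ and $\lambda$ exceed a constant, then*

$$
N_\star\asymp n\lambda^2+\lambda^{k}.
$$

*The indirect Algorithm 2 attains the upper bound. The lower bound holds even if the noise is known to follow the Gaussian reference law. If it is known to follow the bounded reference law, at least $c\lambda^k$ samples are still needed.*

We first estimate the moment table, then prove the lower bounds, and finally assemble the test.

### 3.1 Estimating the moment table

**Proposition 3.** *Fix $\epsilon>0$ and $J\subseteq[4m]$ with largest element $K$, and let constants also depend on $\epsilon$. Let Assumptions 1 and 2 hold, with $n\ge C$ and $\lambda\ge1$. Algorithm 1 uses $C(n\lambda^2+\lambda^K)$ samples, and with probability at least $1-\beta$ both of the following hold.*

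1. *If $\max_j\|A_j\|\le\sqrt\delta$, it does not abort.*
2. *If it does not abort, then $\max_j\|A_j\|\le B$, and $|\hat M_l-M_l|\le\epsilon$ on all unit pairs for all $l\in J$.*

*If $J$ contains only even orders, the output is invariant under sign changes of the $x_i$ and $y_i$.*

The proof rests on two lemmas. The first treats a single unit pair and is proved in Appendix B. Put $b=\max(1,\max_j\|A_j\|)$.

**Lemma 1.** *Fix $l\in[4m]$, $R\ge1$ and $\epsilon'\in(0,1)$, and let constants also depend on them. Let Assumption 2 hold, with $n\ge C$, $\lambda\ge1$ and $\beta'\in(0,1/2)$. For each unit pair there is an estimator of $M_l(u,v)$ that uses $C\lambda^l\ln(1/\beta')$ samples and, if $b\le R\sqrt\lambda$, has error at most $\epsilon'b^l$ with probability at least $1-\beta'$. For even $l$ it is invariant under sign changes.*

A union bound over a net of unit pairs would cost $n\lambda^K$ samples. To remove the factor $n$, we group the pairs $z=(u,v)$ into boundedly many classes, using $M_2$ alone.

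The natural squared distance between pairs is $\sum_jp_j(u^\top A_jv-u'^\top A_jv')^2$, but $M_2$ does not determine it. For example, the four rotations of a square and its four reflections both give $M_2=1/2$ on all unit pairs. Between $(e_1,e_1)$ and $(e_2,e_2)$, the squared distance is $0$ for the rotations and $2$ for the reflections. We therefore use a larger quantity, which $M_2$ does determine:

$$
\begin{aligned}
D(z,z')&:=\sum_jp_j\Big[(u^\top A_jv-u'^\top A_jv')^2+(u^\top A_jv'-u'^\top A_jv)^2\Big]\\
&\phantom{:}=\tfrac12\big[M_2(u+u',v-v')+M_2(u-u',v+v')\big].
\end{aligned}\tag{2}
$$

The next lemma shows that the number of classes stays bounded despite the added term. It is a finite form of the double-limit property of Hilbert space [13].

**Lemma 2.** *For every $\kappa>0$ there is $L=L(m,B,\kappa)$, independent of $n$, with the following property. If $\max_j\|A_j\|\le B$, then any $L$ unit pairs include two with $D\le\kappa^2$.*

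*Proof.* Suppose that $z_1,\dots,z_L$ have pairwise $D>\kappa^2$. For $i<l$, there is a mode $j$ for which one of

$$
u_i^\top A_jv_i-u_l^\top A_jv_l,\qquad u_i^\top A_jv_l-u_l^\top A_jv_i
$$

exceeds $\kappa/2$ in modulus. Color $\{i,l\}$ by this mode, by which expression it is, and by its sign. There are $4m$ colors. By Ramsey's theorem, it suffices to bound the size $s$ of a monochromatic set. Relabel such a set as $[s]$, preserving the order.

For the first expression, the numbers $u_i^\top A_jv_i\in[-B,B]$ are $\kappa/2$-separated, so $s\le1+4B/\kappa$.

For the second, let $H_{il}=1/(l-i)$ for $i\ne l$, and $H_{ii}=0$. Hilbert's inequality states that $\|H\|\le\pi$ [14]. Thus $\|H\otimes A_j\|\le\pi B$, and

$$
\pi Bs\ge\Big|\sum_{i,l}H_{il}\,u_i^\top A_jv_l\Big|
=\Big|\sum_{i<l}\frac{u_i^\top A_jv_l-u_l^\top A_jv_i}{l-i}\Big|
\ge\frac\kappa2\sum_{d=1}^{s-1}\frac{s-d}{d}\ge\frac\kappa2\,s(\ln s-1).
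$$

Hence $\ln s\le1+2\pi B/\kappa$. ∎

We now set the parameters. Let $\Gamma=1+\sqrt{8\delta/\alpha}$ and $R=16(\Gamma+1)$. Choose $\kappa>0$ with $2KB^{K-1}\kappa\le\epsilon/3$. Then choose $h\in(0,1/4]$ and $\epsilon'\in(0,\alpha/8]$ such that

$$
2KB^Kh\le\epsilon/3,\qquad 16(\epsilon'+4h)B^2\le\kappa^2 .
$$

Let $\mathcal E$ be an $h$-net of $\mathbb S^{n-1}$ with $|\mathcal E|\le(3/h)^n$.

**Algorithm 1 (Moment table).** Steps 1, 2 and 4 use disjoint batches of data.

1. Abort if, for some $u\in\mathcal E$, the fraction of samples with $|u^\top y_i|>\Gamma W$ exceeds $\alpha/2$.
2. Compute an estimate $Q$ of $M_2$ on $\mathcal E^2$ by Lemma 1. Abort if some value exceeds $2\delta$. Extend $Q$ to unit pairs by nearest net points, and then by $Q(su,tv)=s^2t^2Q(u,v)$ for $s,t\ge0$. Define $\hat D$ by the second line of (2), with $Q$ in place of $M_2$.
3. Scan $\mathcal E^2$ in a fixed order. If a previously kept pair $z'$ has $\hat D(z,z')\le2\kappa^2$, let it represent the current pair $z$. Otherwise keep $z$ and let it represent itself.
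4. Estimate $M_l$, $l\in J$, at the kept pairs by Lemma 1. For a unit pair $z$, let $\hat M_l(z)$ be the estimate at the representative of its nearest net pair.

*Proof of Proposition 3.* **Step 1.** By Hoeffding's inequality, $Cn$ samples put all the empirical fractions within $\alpha/5$ of their means, with probability at least $1-\beta/3$.

If $b\le\sqrt\delta$, Markov's inequality and $\lambda\ge1$ give

$$
\mathbb P(|u^\top y|>\Gamma W)\le\frac\alpha8+\frac{\delta}{\lambda(\Gamma-1)^2}\le\frac\alpha4,
$$

so the step does not abort.

If $b>R\sqrt\lambda$, some $j$ and $u\in\mathcal E$ satisfy $\|A_j^\top u\|\ge b/2>8(\Gamma+1)\sqrt\lambda$. The density bound after (1) gives $\mathbb P(|u^\top A_jx|\le(\Gamma+1)W)\le1/8$. Hence

$$
\mathbb P(|u^\top y|>\Gamma W)\ge\alpha\Big(1-\frac18-\frac\alpha8\Big)\ge\frac{3\alpha}4,
$$

and the step aborts. We may therefore assume $b\le R\sqrt\lambda$.

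**Step 2.** By Lemma 1 and a union bound, $Cn\lambda^2$ samples give $|Q-M_2|\le\epsilon'b^2$ on $\mathcal E^2$, with probability at least $1-\beta/3$. If $b\le\sqrt\delta$, then $Q\le2\delta$ and the step does not abort.

If $b>B$, some mode and net pair satisfy $|u^\top A_jv|\ge b-2hb\ge b/2$. There $Q\ge(\alpha/4-\epsilon')b^2>2\delta$, and the step aborts. We may therefore assume $b\le B$.

**Step 3.** Moving to the nearest net pair changes $M_l$ by at most $2lB^lh$. Thus

$$
|Q(u,v)-M_2(u,v)|\le(\epsilon'+4h)B^2\|u\|^2\|v\|^2
$$

for all $u,v$, and so $|\hat D-D|\le\kappa^2$ on unit pairs. The kept pairs have pairwise $D>\kappa^2$, so by Lemma 2 there are fewer than $L$ of them.

A net pair $z$ and its representative $z'$ satisfy $D(z,z')\le3\kappa^2$. By the Cauchy–Schwarz inequality,

$$
|M_l(z)-M_l(z')|\le lB^{l-1}\sqrt{D(z,z')}\le\epsilon/3 .
$$

**Step 4.** Condition on the earlier batches. At most $KL$ numbers remain to be estimated. By Lemma 1, $C\lambda^K$ samples give all of them within $\epsilon/3$, with probability at least $1-\beta/3$. The errors from the net, the representative and the estimator add up to at most $\epsilon$.

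The sign invariance holds at each step. ∎

### 3.2 Lower bounds

For a law $\mu$ on $\mathbb R$ and a unit vector $v$, let $\mathbb P_{\mu,v}$ be the law of $N$ samples of

$$
y=a\,vv^\top x+w,\qquad a\sim\mu .
$$

The system with modes $a_jvv^\top$ has $\rho=\rho_{\rm quad}=\max_j|a_j|$. We write TV for the total variation distance.

**Lemma 3.** *Let $\mu,\nu$ be finitely supported, with equal moments of all orders below $K$, where $1\le K\le4m$. For either reference law,*

$$
\mathrm{TV}(\mathbb P_{\mu,e_1},\mathbb P_{\nu,e_1})^2\le CN\lambda^{-K},
$$

*where $C$ may also depend on $\mu$ and $\nu$.*

*Proof.* Given $x$, only the first coordinate of $y$ depends on $a$, and it is independent of the others. Divide it by $s=\sigma$ in the Gaussian case and by $s=W/2$ in the bounded case. Its density becomes

$$
f_\mu(z)=\int f(z-ta)\,d\mu(a),\qquad t=e_1^\top x/s,
$$

where $f$ is the standard normal density or is proportional to $(1-z^2)_+^{8m}$. We claim that

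$$
\int\frac{(f_\mu-f_\nu)^2}{f_\mu+f_\nu}\,dz\le Ct^{2K}.\tag{3}
$$

Let $a_0\ge1$ bound the moduli of all atoms. The integral is at most $2$, so we may assume $a_0|t|\le1$. In Taylor's formula the terms of order below $K$ cancel, which leaves

$$
|f_\mu(z)-f_\nu(z)|\le C|t|^K\sup_{|z'-z|\le a_0|t|}|f^{(K)}(z')| .
$$

In the Gaussian case, the supremum is at most $C(1+|z|)^Ke^{|z|}f(z)$, while $f_\mu(z)\ge e^{-|z|-1/2}f(z)$. This gives (3).

In the bounded case, put $d=1-|z|$. If $d\ge2a_0|t|$, the supremum is at most $Cd^{8m-K}$ and $f_\mu(z)\ge cd^{8m}$. The integrand is then at most $Ct^{2K}d^{8m-2K}\le Ct^{2K}$. If $d<2a_0|t|$, the integrand is at most $f_\mu+f_\nu\le Ct^{8m}\le Ct^{2K}$. It vanishes outside $[-2,2]$, so (3) follows.

The left side of (3) dominates the squared Hellinger distance $\int(\sqrt{f_\mu}-\sqrt{f_\nu})^2$. That quantity is subadditive over independent samples and dominates $\mathrm{TV}^2$. Therefore

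$$
\mathrm{TV}^2\le Cs^{-2K}\,\mathbb E\sum_{i=1}^N(e_1^\top x_i)^{2K},\tag{4}
$$

and (1) completes the proof. ∎

The next lemma gives the cost of finding the direction $v$. Its proof is the standard second-moment method.

**Lemma 4.** *Let the noise follow the Gaussian reference law, with $n\sigma^2\ge3$. Let $\nu$ be uniform on the $m$ numbers $1,-1,0,\dots,0$, and let $\overline{\mathbb P}$ be the average of $\mathbb P_{\nu,v}$ over uniform $v$. Let $\mathbb P_0$ be the law of the data from the zero system. If $N\le n(n\sigma^2)^2/64$, then $\mathrm{TV}(\overline{\mathbb P},\mathbb P_0)<1/2$.*

*Proof.* Let $\Lambda_v$ be the likelihood ratio of one sample with respect to the zero system, and let $\theta=v^\top v'$. Gaussian integration gives

$$
\mathbb E_0[\Lambda_v\Lambda_{v'}]=\mathbb E\exp\frac{aa'\theta\,(v^\top x)(v'^\top x)}{\sigma^2}\le\mathbb E\cosh\frac{\theta\,(v^\top x)(v'^\top x)}{\sigma^2},
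$$

where $a,a'\sim\nu$ are independent. By the Cauchy–Schwarz inequality and (1),

$$
\mathbb E[(v^\top x)^{2l}(v'^\top x)^{2l}]\le(4l-1)!!\,n^{-2l}\le4^l(2l)!\,n^{-2l}.
$$

Since $n\sigma^2\ge3$, expanding the hyperbolic cosine yields

$$
\mathbb E_0[\Lambda_v\Lambda_{v'}]\le\sum_{l\ge0}\Big(\frac{4\theta^2}{(n\sigma^2)^2}\Big)^l\le\exp\frac{8\theta^2}{(n\sigma^2)^2}.
$$

Raise this to the power $N$ and average over independent uniform $v,v'$. By (1), the even moments of $\sqrt n\,\theta$ are at most those of a standard normal variable. Hence

$$
1+\chi^2(\overline{\mathbb P}\,\|\,\mathbb P_0)\le\mathbb Ee^{n\theta^2/8}\le(3/4)^{-1/2}<2 .
$$

Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

### 3.3 The optimal indirect test

**Algorithm 2 (Indirect test).** Take $J=[k]$ and $\epsilon$ from Proposition 2.

1. **Moments.** Run Algorithm 1. Abstain if it aborts.
2. **Identification.** Consider the models $(\hat{\mathcal A},\hat p)$ with $m$ modes, $\|\hat A_j\|\le B$ and $\hat p_j\ge\alpha$ whose table is within $\epsilon$ of $\hat M$ on unit pairs. Abstain if there is none. Otherwise select one with the smallest $\rho_{\rm quad}$.
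3. **Model-based analysis.** Accept if $\rho_{\rm quad}(\hat{\mathcal A},\delta)\le r$.

*Proof of Theorem 1.* For the upper bound, work on the event of Proposition 3. If $\rho_{\rm quad}(\mathcal A,\delta)\le r$, the true system is a candidate in step 2, so the test accepts. Conversely, suppose that the test accepts. Then the model's table is $(P,0)$-stable for some admissible $P$, so the true table is $(P,2\epsilon)$-stable. Proposition 2 gives $\rho(\mathcal A)<1$.

For the lower bound, a correct test forces $\mathrm{TV}\ge1-2\beta\ge1/2$ between the data of a system with $\rho_{\rm quad}\le r$ and any mixture of systems with $\rho\ge1$. By minimality of $k$, some $\mu\in\mathcal S$ and $\nu\in\mathcal U$ have equal moments of all orders below $k$. Lemma 3 gives $N\ge c\lambda^k$ for either reference law. Lemma 4 gives $N\ge cn\lambda^2$ for the Gaussian one. ∎

**Remark 1.** If $\alpha=1/m$ and $k=m$, step 2 may return *any* candidate. Indeed, $m$ power sums determine a multiset of $m$ numbers. On $[-B,B]$, the largest modulus depends on them uniformly continuously, by compactness. For small enough $\epsilon$, every candidate therefore satisfies $|\gamma(P,\hat{\mathcal A})-\gamma(P,\mathcal A)|\le(1-r)/3$ for all admissible $P$. The threshold $(1+r)/2$ in step 3 then gives a correct test, in which identification and analysis are fully separate.

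## 4 Direct Approach

We now restrict attention to the tests of Definition 2. They lose access to the odd moments, and this accounts for their entire loss in order of magnitude.

**Theorem 2.** *If $n$ and $\lambda$ exceed a constant, then*

$$
N_\star^{\rm dir}\asymp n\lambda^2+\lambda^{k_{\rm d}}.
$$

*Algorithm 3 attains the upper bound. The lower bound holds even if the noise is known to follow the Gaussian reference law. If it is known to follow the bounded reference law, at least $c\lambda^{k_{\rm d}}$ samples are still needed.*

**Algorithm 3 (Direct test).** Take $J=\{2,4,\dots,k_{\rm d}\}$ and $\epsilon$ from Proposition 2.

1. **Moments.** Run Algorithm 1. Abstain if it aborts.
2. **Lyapunov search.** Accept if $\hat M$ is $(P,\epsilon)$-stable for some admissible $P$.

*Proof of Theorem 2.* Algorithm 3 is direct by the last assertion of Proposition 3. Work on the event of that proposition. If $\gamma(P,\mathcal A)\le r$ for an admissible $P$, then $\hat M$ is $(P,\epsilon)$-stable and the test accepts. If the test accepts with some $P$, then $M$ is $(P,2\epsilon)$-stable, so $\rho(\mathcal A)<1$.

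For the lower bound, take $\mu\in\mathcal S$ and $\nu\in\mathcal U$ with equal even moments of all orders below $k_{\rm d}$. Let $\mu^{\rm s}$ and $\nu^{\rm s}$ be their symmetrizations. These have equal moments of *all* orders below $k_{\rm d}$.

Multiply each $y_i$ by an independent uniform sign. The reference laws are symmetric, so this turns $\mathbb P_{\mu,e_1}$ into $\mathbb P_{\mu^{\rm s},e_1}$, and likewise for $\nu$. It does not change the acceptance probability of a direct test. Correctness therefore forces

$$
\mathrm{TV}(\mathbb P_{\mu^{\rm s},e_1},\mathbb P_{\nu^{\rm s},e_1})\ge1/2,
$$

and Lemma 3 gives $N\ge c\lambda^{k_{\rm d}}$. The term $n\lambda^2$ comes from Lemma 4. ∎

### 4.1 One round of adaptive sampling

The terms $\lambda^k$ and $\lambda^{k_{\rm d}}$ arise because random states barely excite the relevant directions. Algorithm 1 finds these directions before it estimates any high moment.

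**Proposition 4.** *Fix $W>0$, let constants also depend on $W$, and let $n\ge C$.*

1. *There is a correct direct test that uses $Cn^3$ uniformly sampled states, followed by $C$ unit states chosen in a single round.*
2. *If the unit states are chosen in any way before any output is seen, a correct test needs at least $cn^k$ samples, and a correct direct test at least $cn^{k_{\rm d}}$.*

*Proof.* For item 1, run Algorithm 3 with a different step 4 in Algorithm 1. As before, we may assume $b\le B$, and we abort if $L$ or more pairs are kept. For each kept pair $(u,v)$, sample at $x=\pm v$ with a uniform sign. Then $\mathbb E\cos(tu^\top y)=\phi(t)\psi(t)$, where

$$
\phi(t)=\mathbb E\cos(tu^\top w),\qquad\psi(t)=\sum_jp_j\cos(t\,u^\top A_jv).
$$

For uniform $x$, the same expectation is within $t^2B^2/(2n)$ of $\phi(t)$. For $|t|\le1/(2W)$, Assumption 2 and $\alpha\le1/2$ give

$$
\phi(t)\ge\tfrac{15}{16}\cos\tfrac12-\tfrac1{16}>\tfrac34 .\tag{5}
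$$

For large $n$, the ratio of two empirical means therefore estimates $\psi(t)$ to any fixed accuracy and confidence from boundedly many samples.

For even $l$, we have $M_l(u,v)=(-1)^{l/2}\psi^{(l)}(0)$ and $|\psi^{(l+1)}|\le B^{l+1}$. A finite difference with a small fixed step thus recovers $M_l(u,v)$ within $\epsilon/3$. The rest of the proof is unchanged.

For item 2, use the Gaussian reference law. It is rotation invariant, so (4) holds for such a design with any unit vector $v$ in place of $e_1$. Averaging over $v$ with (1) shows that some $v$ satisfies $\mathbb E\sum_i(v^\top x_i)^{2K}\le CNn^{-K}$. Conclude as in Theorems 1 and 2, with $K=k$ and $K=k_{\rm d}$. ∎

## 5 Comparison of the Two Approaches

### 5.1 The size of the gap

**Corollary 1.** *If $n$ and $\lambda$ exceed a constant, then*

$$
N_\star\le N_\star^{\rm dir}\le CN_\star^2 .
$$

*If $m\ge3$, $\alpha=1/m$, $r\ge\cos\frac\pi{2m}$ and $W>0$ is fixed, then as $n\to\infty$,*

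$$
N_\star=\Theta(n^m),\qquad N_\star^{\rm dir}=\Theta(n^{2m}).
$$

*These two orders are unchanged if the noise is known to follow either reference law.*

*Proof.* Combine Theorems 1 and 2 with items 1 and 2 of Proposition 1. ∎

The quadratic gap thus occurs for bounded noise of arbitrarily small fixed norm, with no outliers at all. It is largest when the margin is small relative to the number of modes. For fixed $r$ and equiprobable modes, item 3 of Proposition 1 shows that both exponents grow logarithmically in $m$, while their difference stays bounded. The two complexities in Theorems 1 and 2 have the same order whenever $\lambda^{k_{\rm d}-2}\le n$.

### 5.2 A consensus example

The benchmark of [1] is a consensus problem with three equiprobable hidden networks. The direct lower bound is already attained within this family of problems.

Take an even number $n+1$ of agents, split into two equal groups by $s\in\{\pm1\}^{n+1}$. For $|a|\le1$, the matrix

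$$
\frac{\mathbf 1\mathbf 1^\top+a\,ss^\top}{n+1}
$$

is doubly stochastic. On the disagreement space $\mathbf 1^\perp\cong\mathbb R^n$, it acts as $a\,vv^\top$ with $v=s/\|s\|$. Choose coordinates with $v=e_1$, and compare the two switched networks

$$
a\in\big\{1,\tfrac12,-\tfrac12\big\}\qquad\text{and}\qquad a\in\big\{\tfrac{\sqrt3}2,0,-\tfrac{\sqrt3}2\big\}.
$$

The first has a disconnected mode and can fail to reach consensus. The second reaches consensus at rate $\sqrt3/2$ under any switching.

Both lists have second moment $1/2$ and fourth moment $3/8$. By the proof of Theorem 2, a direct test needs at least $c\lambda^6$ samples to tell them apart, under either reference law. Their means are $1/3$ and $0$. For large $n$ and $\lambda\ge1$, Lemma 1 with $l=1$ therefore separates them with $C\lambda$ samples.

## 6 Conclusion

For large dimension and noise-to-signal ratio, we have determined how far the sample sizes of both approaches in [1] can be reduced. At a fixed noise level, with the other parameters fixed, both become polynomial in the dimension, and both can tolerate rare state-independent outliers. An inherent gap remains because norms discard signs. This gap is at most quadratic and can be exactly quadratic. One round of adaptive sampling lets a direct test work with $O(n^3)$ samples.

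Our constants are large, and our algorithms search exponentially large nets. The results therefore make no numerical prediction for the five-dimensional experiments of [1]. We leave open whether efficient algorithms attain these sample sizes, and whether $n^3$ is optimal under adaptive sampling.

## Appendix A. Proof of Proposition 1

**Item 1.** The lists $(1,-1,0,\dots,0)$ and $(0,\dots,0)$ have the same mean, so $k\ge2$. The difference of two laws with at most $m$ atoms each is supported on at most $2m$ points. If its moments of orders $0,\dots,2m-1$ vanish, it is zero, by the Vandermonde determinant. Hence $k\le2m-1$.

Suppose that $\mu\in\mathcal S$ and $\nu\in\mathcal U$ have equal even moments up to order $2k$. Their images under $a\mapsto a^2$ lie in $\mathcal S$ and $\mathcal U$ and have equal moments up to order $k$, which is impossible. Thus $k_{\rm d}\le2k$. The inequality $k\le k_{\rm d}$ follows from the definition.

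**Item 2.** All weights equal $1/m$, so Newton's identities give $k\le m$. Take

$$
a_j=\cos\frac{\pi j}{m},\qquad a_j'=\cos\frac{\pi(j-1/2)}{m},\qquad j\in[m].
$$

Then $|a_m|=1$ and $|a'_j|\le\cos\frac\pi{2m}\le r$. The function $\cos^{2l}\theta$ is a trigonometric polynomial of degree $l$ in $2\theta$. For $l<m$, its average over $\theta=\theta_0+\pi j/m$, $j\in[m]$, does not depend on $\theta_0$. So the two lists have equal even moments up to order $2m-2$. Hence $2m\le k_{\rm d}\le2k\le2m$.

**Item 3.** Let $T_l$ be the Chebyshev polynomials, so that $T_l(1/r)=\cosh(l\tau)$. The even polynomial $T_l(a/r)^2$ has integral at most $1$ under every law in $\mathcal S$. Under every law in $\mathcal U$, its integral exceeds $e^{2l\tau}/(4m)$. Taking $l=\lceil\ln(4m)/(2\tau)\rceil$ gives $k_{\rm d}\le2l$, which is the upper bound.

For the lower bound, define for $d\ge1$ and $\xi\in[-1,1]$ the list

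$$
Y(d,\xi)=\Big(\cos\frac{\arccos\xi+2\pi j}{d}\Big)_{j\in[d]} .
$$

For $l\ge1$, the sum of $T_l$ over this list is $d\,T_{l/d}(\xi)$ if $d$ divides $l$, and zero otherwise.

Fix $K\ge1$ and start from an empty list $Y$. For $d=1,\dots,K$ in turn, put

$$
\Delta_d=T_d(1/r)-\sum_{y\in Y}T_d(y),\qquad q_d=\lfloor|\Delta_d|/d\rfloor+1,
$$

and append $q_d$ copies of $Y(d,\Delta_d/(dq_d))$. This corrects the sum of $T_d$ and leaves the sums of $T_1,\dots,T_{d-1}$ unchanged. At the end, $\sum_{y\in Y}T_l(y)=T_l(1/r)$ for all $l\in[K]$.

Only proper divisors of $d$ contribute to the sum in $\Delta_d$. The number $s_d=dq_d$ of points added at step $d$ therefore satisfies

$$
s_d\le e^{d\tau}+d+\sum_{d'\le d/2}s_{d'} .
$$

Since $de^{d\tau/2}\le e^{d\tau}/2$ for large $d$, induction gives $s_d\le C'e^{d\tau}$. Hence $|Y|\le C''e^{K\tau}$, where $C'$ and $C''$ depend only on $r$.

Suppose that $m\ge C''e^{K\tau}+K+2$. Form one list from $Y$ and $Y(m-|Y|,0)$. Form another from the number $1/r$ and $Y(m-1,0)$. Both have $m$ entries and the same sums of $T_1,\dots,T_K$, hence the same first $K$ moments. After multiplication by $r$, the first defines a law in $\mathcal S$ and the second a law in $\mathcal U$. Thus $k>K$. The condition on $m$ holds for all $K$ up to $\ln m/\tau$ minus a constant depending on $r$. ∎

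## Appendix B. Proof of Lemma 1

Let $v'$ be uniform on the unit sphere of $v^\perp$. Put $z=v+\mathrm iv'$, so that $z^\top z=0$, and define

$$
G_l(\xi)=\mathbb E_{v'}(z^\top\xi)^l,\qquad\xi\in\mathbb R^n .
$$

Odd powers of $v'^\top\xi$ average to zero, and $\mathbb E_{v'}(v'^\top\xi)^{2s}\le\|\xi\|^{2s}/(n-1)$ for $s\ge1$. Hence $G_l$ is a real homogeneous polynomial of degree $l$, with

$$
|G_l(\xi)|\le\|\xi\|^l,\qquad|G_l(\xi)-(v^\top\xi)^l|\le\frac{2^l\|\xi\|^l}{n-1}.\tag{6}
$$

We need a case of the classical Hecke–Bochner identity. By (1), $\mathbb E_xe^{\mathrm i\xi^\top x}=F_n(\xi^\top\xi)$ for all $\xi\in\mathbb C^n$, where

$$
F_d(q)=\sum_{s\ge0}\frac{(-q/2)^s}{s!\;d(d+2)\cdots(d+2s-2)} .
$$

The series gives $F_d'=-F_{d+2}/(2d)$. The inequality $1-\cos t\le t^2/2$ gives $|1-F_d(q)|\le q/(2d)$ for $q\ge0$. Replace $\xi$ by $\xi+sz$, differentiate $l$ times at $s=0$, and average over $v'$. With $c_l=n(n+2)\cdots(n+2l-2)$, we obtain for real $\xi$

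$$
\mathbb E_x\big[G_l(x)e^{\mathrm i\xi^\top x}\big]=\frac{\mathrm i^l}{c_l}\,G_l(\xi)\,F_{n+2l}(\|\xi\|^2).\tag{7}
$$

Let $t=\theta/W$, with a constant $\theta\in(0,1/2]$ to be chosen, and define

$$
Z_0=\cos(tu^\top y),\qquad Z_l=\operatorname{Re}\big[c_l(\mathrm it)^{-l}G_l(x)e^{\mathrm itu^\top y}\big].
$$

For even $l$, $Z_l$ is a constant multiple of $G_l(x)\cos(tu^\top y)$, which is even in $x$ and in $y$. Put $\phi=\mathbb E\cos(tu^\top w)$. The bound (5) uses only Assumption 2, so $\phi>3/4$. Independence and (7) give

$$
\mathbb EZ_l=\phi\sum_jp_j\,G_l(A_j^\top u)\,F_{n+2l}\big(t^2\|A_j^\top u\|^2\big),
$$

and the same formula holds for $Z_0$ with $G_0=1$. Since $b\le R\sqrt\lambda$, we have $t^2\|A_j^\top u\|^2\le n\theta^2R^2$. Together with (6), this yields

$$
|\mathbb EZ_l-\phi M_l(u,v)|\le\Big(\frac{\theta^2R^2}2+\frac{2^l}{n-1}\Big)b^l,\qquad|\mathbb EZ_0-\phi|\le\frac{\theta^2R^2}2 .
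$$

Choose $\theta$ small and $n\ge2l$ large, so that the factor in parentheses is at most $\epsilon'/8$.

By Jensen's inequality and (1), $\mathbb EG_l(x)^2\le Cn^{-l}$. Since $c_l\le(2n)^l$, it follows that $\mathbb EZ_l^2\le C\lambda^l$. Also $Z_0^2\le1$.

Split the data into $C\ln(1/\beta')$ blocks of size $C\lambda^l$. Let $\hat Z_l$ and $\hat Z_0$ be the medians of the block means. By Chebyshev's inequality, each block mean is within $\epsilon'/8$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, both medians are that accurate with probability at least $1-\beta'$. In that case

$$
|\hat Z_l-\phi M_l|\le\epsilon'b^l/4,\qquad|\hat Z_0-\phi|\le\epsilon'/4,\qquad\hat Z_0\ge1/2 .
$$

As $|M_l|\le b^l$, the estimator $\hat Z_l/\max(\hat Z_0,1/2)$ has error at most $\epsilon'b^l$. ∎
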